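# The best convergence rates obtainable from a fixed number of local trigonometric moments with a von Mises weight

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how accurately a smooth circular density can be estimated from $p+1$ local trigonometric moments of $n$ independent observations, computed with one von Mises weight. The orders of the moments and the concentration $1\le\kappa\le n$ are nonrandom but otherwise free, and the estimator may be any function of the moments. If the orders may be real, the best mean squared error has order $n^{-(4p+4)/(4p+5)}$. The estimating equations of Di Marzio, Fensore, Panzera and Taylor attain it once their consecutive orders are moved close to rescaled Hermite zeros. For odd $p$ this doubles the order of the bias. With integer orders the same rate is attainable if and only if $p\le2$. For $p=3$ and $p=4$ the best rates are $n^{-14/15+o(1)}$ and $n^{-18/19+o(1)}$, as a consequence of the theorems of Roth and Schmidt on Diophantine approximation. The upper bounds assume $2p+2$ bounded derivatives. The lower bounds already hold on a finite-dimensional family of trigonometric polynomials.

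**Keywords and phrases:** Circular data, density estimation, Hermite polynomials, lower bounds, sin-polynomials, subspace theorem, trigonometric moments, von Mises density.

## 1. Introduction

Directions and times of day are recorded as points on a circle, and their natural summaries are averages of $\cos(\ell\Theta)$ and $\sin(\ell\Theta)$. Periodicity makes the order $\ell$ an integer, whereas on the line a frequency can be any real number. We shall see that this difference can change a convergence rate.

Kernel estimation of directional densities is treated in [3]. Higher order circular kernels are constructed in [13], and Euclidean counterparts based on the Gaussian density in [14]. Kernels of infinite order are studied in [7] and, on the circle, in [12]. Di Marzio, Fensore, Panzera and Taylor [2] reduce bias by a method of moments. They match $p+1$ kernel-weighted trigonometric moments of the sample to those of a sin-polynomial of degree $p$. With a von Mises weight their mean squared error has order $n^{-2r_0/(2r_0+1)}$, where $r_0=p+1$ for odd $p$ and $r_0=p+2$ for even $p$. They always use the moments of lowest order, and they combine them linearly.

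In this paper we keep the weight and the number of moments, and free the other two choices. For independent data and nonrandom orders and concentration, we prove a lower bound valid for every measurable function of the moments. The equations of [2] attain it whenever the concentration $\kappa$ is large, the orders are $O(\sqrt\kappa)$ and the bound tends to zero. Thus nonlinearity does not improve the rate. The choice of orders does. Table 1 gives the result for the degrees used in the simulations of [2].

**Table 1.** *Exponent $a$ in the best mean squared error $n^{-a}$, over the classes of Definition 2.2. A star means that the rate is determined up to a factor $n^{o(1)}$.*

| Degree $p$ | Orders of [2] | Best integer orders | Best real orders |
|---|---|---|---|
| 0 | 4/5 | 4/5 | 4/5 |
| 1 | 4/5 | 8/9 | 8/9 |
| 2 | 8/9 | 12/13 | 12/13 |
| 3 | 8/9 | 14/15* | 16/17 |
| 4 | 12/13 | 18/19* | 20/21 |

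The gain has the same origin as the gain of Gaussian quadrature over rules with prescribed nodes. Quadrature for the normal law with rational nodes goes back to Hausdorff, and Sawa and Uchida [8] prove nonexistence results for such rules. Our problem requires a quantitative statement about approximate rules. Diophantine approximation also governs minimax rates in the boxcar deconvolution problem of Johnstone and Raimondo [4], where an irrational number is part of the model. Here the irrational numbers come out of the optimisation. The rates in Table 1 can be reached by the kernels cited above. What appears to be new is that they are attainable from only $p+1$ of these moments, and that no use of $p+1$ of them does better.

Section 2 defines the estimators and the risk. Section 3 gives bounds for the density and its derivatives, and then optimises over real and integer orders. Section 4 examines the constants when $p=1$, and Section 5 discusses what remains open.

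## 2. The estimators

Let $\Theta_1,\dots,\Theta_n$ be independent angles with density $f$. Fix a direction $\theta$, and let $U_i\in[-\pi,\pi)$ equal $\Theta_i-\theta$ modulo $2\pi$. The von Mises kernel is $K_\kappa(u):=e^{\kappa\cos u}/\{2\pi\mathcal I_0(\kappa)\}$, where $\mathcal I_j$ is the modified Bessel function of the first kind. Fix integers $0\le d\le p$, and put $N:=p+1$. The target is $f^{(d)}(\theta)$.

**Definition 2.1.** A *design* is a nonrandom pair $(\kappa,\Lambda)$, possibly depending on $n$, where $1\le\kappa\le n$ and $\Lambda=-\Lambda$ is a set of $N$ real numbers, called *orders*. Its sample local moments are $\mathcal M:=(M_\nu)_{\nu\in\Lambda}$, with

$$M_\nu:=\frac1n\sum_{i=1}^nK_\kappa(U_i)e^{\mathrm i\nu U_i}.$$

The design is an *integer design* if $\Lambda\subset\mathbb Z$.

Since $M_{-\nu}$ is the conjugate of $M_\nu$, a design yields $N$ real statistics. For an integer $\nu$, the real and imaginary parts of $e^{\mathrm i\nu\theta}M_\nu$ are the local cosine and sine moments of [2]. The variance formulas in [2] assume $\kappa/n\to0$, which is stronger than our restriction $\kappa\le n$.

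For any design, consider the equations

$$\sum_{j=0}^p\frac{\beta_j}{j!}\int_{-\pi}^{\pi}K_\kappa(u)e^{\mathrm i\nu u}\sin^j(u)\,du=M_\nu,\qquad \nu\in\Lambda. \tag{2.1}$$

When the solution is unique, let $\hat f_d(\theta)$ be the $d$th derivative at $u=0$ of $\sum_j\beta_j\sin^j(u)/j!$. For $d\le2$ this is just $\beta_d$. The equations of [2] are those with the *consecutive orders*

$$\Lambda_0:=\{0,\pm1,\dots,\pm p/2\}\quad(p\text{ even}),\qquad \Lambda_0:=\{\pm1,\dots,\pm(p+1)/2\}\quad(p\text{ odd}).$$

We compare $\hat f_d$ with all other functions of $\mathcal M$, using the following

**Definition 2.2.** Fix $L>0$ and $0<\rho\le1/(4\pi)$. Let $\mathcal T$ consist of the densities $1/(2\pi)+g$, where $g$ is a real trigonometric polynomial of degree at most $7N$ with zero integral and $\|g\|_\infty\le\rho$. A class $\mathcal F$ of circular densities is *admissible for $d$* if it contains $\mathcal T$, and each member has a continuous derivative of order $2N+d$ bounded in modulus by $L$. The *risk of a design* is

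$$\mathcal R_d(\kappa,\Lambda):=\inf_{\hat t}\sup_{f\in\mathcal F}E\big[\{\hat t(\mathcal M)-f^{(d)}(\theta)\}^2\big],$$

where the infimum is over all measurable functions $\hat t$.

**Remark 2.1.** For $L$ large enough, $\mathcal T$ itself is admissible. On this class the full sample gives risk $O(1/n)$, through the empirical Fourier coefficients. Our lower bounds therefore measure the information lost by keeping only $\mathcal M$. They do not follow from the usual minimax bounds for smoothness classes.

### 2.1. The bias index

Let $Y$ be the difference of two independent Poisson variables with mean $\kappa/2$. Then $E[e^{zY}]=e^{\kappa(\cosh z-1)}$, so the characteristic function of $Y$ is $K_\kappa(u)/K_\kappa(0)$. Define monic polynomials $A_j$ by

$$\sum_{j\ge0}A_j(y)\frac{z^j}{j!}=\exp\{yz-\kappa(\cosh z-1)\}.$$

These are the Appell polynomials of $Y$. The first few are

$$A_0=1,\quad A_1=y,\quad A_2=y^2-\kappa,\quad A_3=y^3-3\kappa y,\quad A_4=y^4-6\kappa y^2+3\kappa^2-\kappa .$$

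Since $E[A_j(y+Y)]=y^j$, every polynomial $P$ has the expansion

$$P=\sum_ja_j(P)A_j,\qquad a_j(P):=\frac{E[P^{(j)}(Y)]}{j!}.$$

We write $|P|_\kappa:=\max_j|a_j(P)|$.

**Definition 2.3.** Let $Q(y):=\prod_{\nu\in\Lambda}(y-\nu)$. The *bias index* of the design is

$$b_d:=\frac{|A_dQ|_\kappa}{\prod_{\nu\in\Lambda}(\kappa+|\nu|)}.$$

## 3. Large sample results

The positive constants $c$ and $C$ may change from line to line. They depend only on $p$, $\rho$, $L$, and on $B$ or $\varepsilon$ where these appear. The symbol $\asymp$ means that the ratio of the two sides lies between such constants. Statements about risks refer to all sufficiently large $n$.

The general lower bound is the following

**Result 3.1.** *Given a random sample of angles and a class admissible for $d$, every design satisfies*

$$\mathcal R_d(\kappa,\Lambda)\ge c\min\left\{1,\ b_d^2+\frac{\kappa^{d+1/2}}{n}\right\}.$$

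*Proof.* See Appendix. □

No bound on the size or the spacing of the orders is assumed. The matching upper bound is

**Result 3.2.** *Given a random sample of angles, a class $\mathcal F$ admissible for $d$, and $B>0$, there is $\kappa_0=\kappa_0(p,B)$ with the following property. If*

i) *$\kappa\ge\kappa_0$;*

ii) *$|\nu|\le B\sqrt\kappa$ for all $\nu\in\Lambda$;*

*then (2.1) has a unique solution and, uniformly in $f\in\mathcal F$ and $\theta$,*

$$\big|E[\hat f_d(\theta)]-f^{(d)}(\theta)\big|\le Cb_d,\qquad \mathrm{Var}[\hat f_d(\theta)]\le C\frac{\kappa^{d+1/2}}n .$$

*Proof.* See Appendix. □

**Remark 3.1.** The proof of Result 3.1 bounds the risk averaged over the uniform distribution on $\mathcal T$, and this distribution does not depend on $\theta$. By Fubini's theorem, all rates in this section also hold for the integrated mean squared error, when the estimate at each $\theta$ uses only the local moments at $\theta$.

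### 3.1. Real orders

Put $v_n(r):=n^{-2r/(2r+1)}$, the rate of a kernel of order $r$, and note that $r_0=2\lceil N/2\rceil$. Since $Q$ is monic, $|Q|_\kappa\ge1$, with equality for $Q=A_N$. This leads to

**Result 3.3.** *Given a random sample of angles and a class admissible for the relevant $d$:*

i) *the consecutive orders satisfy $\inf_\kappa\mathcal R_0(\kappa,\Lambda_0)\asymp v_n(r_0)$;*

ii) *over all designs,*

$$\inf_{\kappa,\Lambda}\mathcal R_0(\kappa,\Lambda)\asymp v_n(2N)=n^{-(4p+4)/(4p+5)},$$

*and $\hat f_0$ attains this rate when $\kappa\asymp n^{2/(4N+1)}$ and $\Lambda$ is the set of zeros of $A_N$;*

iii) *for the slope and odd $p$,*

$$\inf_\kappa\mathcal R_1(\kappa,\Lambda_0)\asymp n^{-2N/(2N+3)},\qquad \inf_{\kappa,\Lambda}\mathcal R_1(\kappa,\Lambda)\asymp n^{-4N/(4N+3)} .$$

*Proof.* See Appendix. □

The upper bound in i) is Result 3.6 of [2]. The lower bound shows that no other function of their moments improves it. The orders in ii), divided by $\sqrt\kappa$, converge to the zeros of $\mathrm{He}_N$, the monic orthogonal polynomial of degree $N$ for the standard normal law.

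### 3.2. Integer orders

Let $\mathcal R^{\mathbb Z}$ be the infimum of $\mathcal R_0(\kappa,\Lambda)$ over integer designs. With one positive order, $\kappa$ can be adjusted to make that order a zero of $A_N$. With two or more, the ratios of the orders must approximate ratios of Hermite zeros, and we get

**Result 3.4.** *Given a random sample of angles and a class admissible for $d=0$:*

i) *if $p\le2$, then $\mathcal R^{\mathbb Z}\asymp v_n(2N)$;*

ii) *if $p\ge3$, then for every $\varepsilon>0$,*

$$c\,n^{-\varepsilon}v_n(2N-1)\le\mathcal R^{\mathbb Z}\le C\,n^{\varepsilon}v_n(r_0+3).$$

*The upper bounds are attained by $\hat f_0$. In particular, $\mathcal R^{\mathbb Z}=n^{-14/15+o(1)}$ for $p=3$, and $\mathcal R^{\mathbb Z}=n^{-18/19+o(1)}$ for $p=4$.*

*Proof.* See Appendix. □

Integer designs thus improve the exponent of [2] for every $p\ge1$, and fall short of real designs for every $p\ge3$.

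## 4. Practical considerations

For $p=1$, the design $\Lambda=\{\pm\ell\}$, $\kappa=\ell^2$ gives

$$\hat f_0(\theta)=\frac1{2\pi n\,\mathcal I_\ell(\ell^2)}\sum_{i=1}^n\cos\{\ell(\Theta_i-\theta)\}\exp\{\ell^2\cos(\Theta_i-\theta)\}. \tag{4.1}$$

This is estimator (2.8) of [2] with the order of the cosine changed from $1$ to $\sqrt\kappa$. Its rate is $n^{-8/9}$ instead of $n^{-4/5}$.

The improvement does not hide a large constant. Let $W$ be the kernel in (4.1), and let $\ell\to\infty$. Bessel's equation gives $\kappa\int W\sin^2u\,du=-\int W(1-\cos u)\,du$, and the right side is $O(\kappa^{-2})$ by Result 3.2. The rescaled kernel $\ell^{-1}W(x/\ell)$ tends to $e^{1/2}\cos x$ times the standard normal density, so $\int W\sin^4u\,du\sim-2\kappa^{-2}$. The even part of $f(\theta+u)$ is

$$f(\theta)+\tfrac12f^{(2)}(\theta)\sin^2u+\tfrac1{24}\{f^{(4)}(\theta)+4f^{(2)}(\theta)\}\sin^4u+o(u^4).$$

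Hence the leading terms of the bias and the variance are

$$-\frac{f^{(4)}(\theta)+4f^{(2)}(\theta)}{12\kappa^2}\qquad\text{and}\qquad\frac{1+e}2\,\frac{f(\theta)}n\sqrt{\frac\kappa{4\pi}} .$$

For the quadratic fit of [2], the numbers $12$ and $(1+e)/2$ become $8$ and $27/16$. (The term $4f^{(2)}$ arises there too, although their Result 3.3 omits it.) After optimising $\kappa$, the ratio of the two asymptotic mean squared errors, where these are nondegenerate, is

$$\left[\tfrac23\{8(1+e)/27\}^4\right]^{2/9}\approx0.996 .$$

Two equations therefore do as well as three did before.

In Tables 1, 2 and 6 of [2], the median cross-validated concentration for $p=1$ stays between $1.58$ and $1.85$ at both sample sizes. A plausible reason is the same cancellation at $\ell=1$. For their kernel, $\int W(1-\cos u)\,du$ vanishes when $\mathcal I_1'(\kappa)=\mathcal I_1(\kappa)$, that is, at $\kappa\approx1.55$. We have not run simulations.

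## 5. Discussion

Di Marzio et al. suggest fitting a parametric family in place of the sin-polynomial. By Result 3.3 i), such a fit cannot improve the worst-case rate over an admissible class if it uses the same moments and a nonrandom concentration.

Our lower bounds depend on the weight being von Mises. If it is replaced by the Fejér kernel with Fourier coefficients $(1-|j|/(2\ell))_+$, then twice the local cosine moment of order $\ell$ is the de la Vallée Poussin estimator. This is a trapezoid estimator of [12], and has infinite order.

For integer designs with $p\ge5$ we have not determined the exact exponent. Result 3.4 only places the best bias order between $r_0+3$ and $2p+1$. Designs chosen from the data and dependent observations are not covered.

## Appendix

By rotation we take $\theta=0$. Let $D$ denote differentiation, and put

$$h:=\kappa^{-1/2},\qquad k(u):=e^{\kappa(\cos u-1)},\qquad k_h(x):=k(hx),\qquad k_0(x):=e^{-x^2/2}.$$

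Then $k_h\ge e^{-1/2}$ on $[0,1]$, and $k_h(x)\le e^{-2x^2/\pi^2}$ for $|x|\le\pi/h$.

The polynomials $H_j(x):=h^jA_j(x/h)$ have generating function $\exp\{xz-(\cosh hz-1)/h^2\}$. They are therefore polynomials in $x$ and $h^2$ with rational coefficients, and $H_j=\mathrm{He}_j+h^2S_j+O(h^4)$ with $S_j\in\mathbb Q[x]$. For $P$ of degree $m$,

$$h^mP(x/h)=\sum_{j\le m}a_j(P)h^{m-j}H_j(x). \tag{A.1}$$

For $P=A_dQ$ the left side is $H_d(x)\prod_\nu(x-h\nu)$. Evaluate it at a fixed imaginary $x$ so large that $|x|\ge1$ and $|H_d(x)|\ge1$ for all $h\le1$. This gives $|A_dQ|_\kappa\ge c\prod_\nu(1+h|\nu|)$, so every design satisfies

$$b_d\ge c\,\kappa^{-N}\prod_{\nu\in\Lambda}\frac{1+h|\nu|}{1+h^2|\nu|}\ge c\,\kappa^{-N}. \tag{A.2}$$

Both Result 3.1 and Result 3.2 rest on the operator

$$G\chi:=\frac1k\prod_{\nu\in\Lambda}(D+\mathrm i\nu)(k\chi)=\prod_{\nu\in\Lambda}(D-\kappa\sin u+\mathrm i\nu)\chi . \tag{A.3}$$

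It is real because $\Lambda=-\Lambda$. For $\nu\in\Lambda$, integration by parts reduces $\int_{-\pi}^{\pi}k(u)e^{\mathrm i\nu u}G\chi(u)\,du$ to boundary terms. Moreover,

$$(G\chi)^{(d)}(0)=(-\mathrm i)^{N+d}\sum_{j=0}^{N+d}\mathrm i^ja_j(A_dQ)\,\chi^{(j)}(0). \tag{A.4}$$

To see this, note first that $(\psi/k)^{(d)}(0)=(-\mathrm i)^d[A_d(\mathrm iD)\psi](0)$ for smooth $\psi$. It suffices to check this for $\psi(u)=e^{-\mathrm iuy}$, where it is the definition of $A_d$. Next, $\prod_\nu(D+\mathrm i\nu)=(-\mathrm i)^NQ(\mathrm iD)$. Finally, $k(u)=E[e^{-\mathrm iuY}]$ gives $[P(\mathrm iD)(k\chi)](0)=E[P(Y+\mathrm iD)\chi](0)$ for every polynomial $P$. Taylor's formula with $P=A_dQ$ yields (A.4).

Equality of population moments does not by itself make the sample moments hard to distinguish. We also need smoothness of their distribution, uniformly over designs. The next two lemmas supply it. In them, $\|\cdot\|$ is the supremum norm on $[0,1]$.

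**Lemma A.1.** *There are $C,\gamma>0$, depending only on $N$, such that for $0<h\le1$ and every nonzero real-valued sum $T(x)=\sum_jc_je^{\mathrm i\omega_jx}$ with at most $N$ real frequencies,*

$$J(T):=\sup_{\xi\in\mathbb R}\left|\int_0^1e^{\mathrm i\{k_h(x)T(x)+\xi x\}}dx\right|\le C\|T\|^{-\gamma}.$$

*Proof.* Put $\Omega:=\max(1,\max_j|\omega_j|)$. We use three facts about nonzero exponential sums with real frequencies. Their constants depend only on the number of terms.

(a) The Turán–Nazarov inequality [6] states that $\sup_I|T|\le(C|I|/|E|)^{N-1}\sup_E|T|$ for an interval $I$ and a subset $E$ of positive measure. Hence $|T(x)|\le C(1+|x|)^{N-1}\|T\|$ on $\mathbb R$. Also, for $\eta<1$, the set $\{x\in[0,1]:|T(x)|\le\eta\|T\|\}$ has measure at most $C\eta^{1/N}$.

(b) $T$ has at most $C\Omega$ zeros in $[0,1]$; see [11].

(c) Let $\psi$ be smooth, with fixed bounds on its support and its derivatives, and let $R\ge1$ and $\xi\in\mathbb R$. Multiplying each $c_j$ by $\psi((\omega_j-\xi)/R)$ increases $\|T\|$ by at most a constant factor. Indeed, this operation is convolution with a kernel bounded by $CR(1+R|x|)^{-N-1}$, and (a) applies. In particular, $\|T^{(r)}\|\le C_r\Omega^r\|T\|$.

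Write $(k_hT)''=k_h\mathcal LT$, where $\mathcal L:=(D-h^{-1}\sin hx)^2$. The operator $\mathcal L$ moves frequencies by $0$, $\pm h$ or $\pm2h$, so $\mathcal LT$ has at most $5N$ terms. Put $a:=\|\mathcal LT\|/\Omega^2$.

Suppose that $a>1$, and let $\eta=a^{-1/2}$. By (a), the set where $|\mathcal LT|\le\eta\|\mathcal LT\|$ has measure at most $C\eta^{1/(5N)}$. By (b), applied to $\mathcal LT\pm\eta\|\mathcal LT\|$, its complement consists of at most $C\Omega$ intervals. Van der Corput's second derivative test bounds the integral over each of them by $C(\eta a\Omega^2)^{-1/2}$. Thus

$$J(T)\le Ca^{-1/(10N)}, \tag{A.5}$$

and this is trivial for $a\le1$.

For any fixed $\Omega_0$, we have $a\ge c\|T\|$ whenever $\Omega\le\Omega_0$. Otherwise, take a sequence with $\|T\|=1$ and $\|\mathcal LT\|\to0$. By (c), along a subsequence the frequencies converge, $h\to h_*\in[0,1]$, and $T$ converges with all derivatives to some $T_*\ne0$. The limit solves a linear differential equation with constant coefficients, so it is entire of exponential type. But $k_{h_*}T_*$ is affine, and a nonzero affine function divided by $k_{h_*}$ is not of exponential type. So (A.5) proves the lemma for $\Omega\le\Omega_0$, and in particular for $N=1$.

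We proceed by induction on $N$, with $\Omega>\Omega_0$ and $\Omega_0$ large. Some open subinterval of $[\Omega/2,\Omega]$ of length $\Omega/(2N+2)$ contains no $|\omega_j|$. Split $T=T_0+T_1$ according to whether $|\omega_j|$ lies below or above this gap. Both parts are real, and $T_0$ has fewer than $N$ terms. The operator $\mathcal L$ shortens the gap by at most $4$, so (c) with $R=\Omega$ gives

$$\|\mathcal LT_1\|\le C\|\mathcal LT\|,\qquad \Omega^2\|T_1\|+\Omega\|T_1'\|\le C\|T_1''\|.$$

Also $\|\mathcal LT_1-T_1''\|\le C(\|T_1\|+\|T_1'\|)\le\|T_1''\|/2$ for large $\Omega_0$. Consequently $\|T_1\|\le Ca$.

Group the frequencies of $T_1$ by cutting at every gap longer than $1$. By (c) with $R=1$, and by (a), we have $T_1=\sum_ge^{\mathrm i\xi_gx}F_g(x)$, with at most $N$ groups and $|F_g^{(r)}|\le C_ra$ on $[-1,2]$. Let $\zeta$ be a smooth cutoff supported in $(-1,2)$ and equal to $1$ on $[0,1]$. The function

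$$(x,y)\mapsto\exp\Big\{\mathrm i\,\zeta(x)k_h(x)\,\mathrm{Re}\sum_ge^{\mathrm iy_g}F_g(x)\Big\}$$

is smooth on a torus of dimension at most $N+1$. Its derivatives up to order $N+2$ are $O((1+a)^{N+2})$, and hence so is the sum of the moduli of its Fourier coefficients. Substituting $y_g=\xi_gx$ in its Fourier series gives

$$J(T)\le C(1+a)^{N+2}J(T_0). \tag{A.6}$$

Let $\gamma'\le1$ be the exponent for $N-1$ terms. We may assume that $\|T\|$ is large. If $a\ge\|T\|^{\gamma'/(2N+4)}$, apply (A.5). Otherwise $\|T_0\|\ge\|T\|/2$, and (A.6) gives $J(T)\le C\|T\|^{-\gamma'/2}$. □

**Lemma A.2.** *There are $\varepsilon_0>0$ and $n_0$, depending only on $N$, such that the following holds for $n\ge n_0$ and every design. Let $f_0,f_1\ge1/(4\pi)$ be densities with $\|f_1-f_0\|_\infty\le\varepsilon_0$. Assume that either*

i) *$\int_{-\pi}^{\pi}k(u)e^{\mathrm i\nu u}(f_1-f_0)(u)\,du=0$ for all $\nu\in\Lambda$; or*

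ii) *$|f_1(u)-f_0(u)|\le\varepsilon_0(nh)^{-1/2}|u/h|^d$ on $[-\pi,\pi)$.*

*Then the laws of $\mathcal M$ under $f_0$ and $f_1$ have total variation distance at most $1/2$.*

*Proof.* Choose a real basis $T_1,\dots,T_N$ of the span of the functions $e^{\mathrm ih\nu x}$, orthonormal in $L^2[0,1]$. Put $V:=k_h\cdot(T_1,\dots,T_N)$. Observing $\mathcal M$ is equivalent to observing $\sum_iV(U_i/h)$. By fact (a), $\|T_r\|\le C$, and so

$$|V(x)|\le C(1+|x|)^{N-1}e^{-2x^2/\pi^2},\qquad |x|\le\pi/h. \tag{A.7}$$

Let $\varphi$ be the characteristic function of $V(X)$, with $X$ uniform on $[0,1]$. Lemma A.1 gives $|\varphi(t)|\le C|t|^{-\gamma}$. In particular $|\varphi|\le1/2$ outside a fixed ball. Iterating $1-|\varphi(2t)|^2\le4(1-|\varphi(t)|^2)$ gives $|\varphi(t)|\le1-c|t|^2$ inside that ball. Together these bounds yield $|\varphi(t)|^2\le(1+c|t|^2)^{-\gamma}$ everywhere, for a smaller $c$. Hence, for $m\ge m_0(N)$,

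$$\int(1+|t|^2)\,|\varphi(t/\sqrt m)|^{2m}dt\le C .$$

The centred sum of $m$ independent copies of $V(X)$, divided by $\sqrt m$, therefore has a density $\phi_m$ with $\|\phi_m-\phi_m(\cdot-w)\|_2\le C|w|$. Its second moment is bounded. The Cauchy–Schwarz and Chebyshev inequalities give

$$\|\phi_m-\phi_m(\cdot-w)\|_1\le CR^{N/2}|w|+CR^{-2},\qquad |w|\le1,\ R\ge2 .$$

So there is $w_0=w_0(N)>0$ such that shifting the unnormalised sum by at most $w_0\sqrt m$ changes its law by at most $1/4$ in total variation.

We now use the classical device of splitting off a common component. Couple the two samples independently over $i$. With probability $h/(4\pi)$, mark the index and give both observations one common value, uniform on $[0,h]$. Otherwise use a maximal coupling of the two remainders. Let $m$ be the number of marked indices, and let $\Delta$ be the difference of the two sums $\sum_iV(U_i/h)$. By (A.7),

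$$E|\Delta-E\Delta|^2\le2n\int|V(u/h)|^2|f_1-f_0|\,du\le C\varepsilon_0nh .$$

Also $E\Delta=0$ under i), and $|E\Delta|\le C\varepsilon_0\sqrt{nh}$ under ii). Recall that $nh\ge\sqrt n$. For small $\varepsilon_0$ and large $n_0$, the event

$$m\ge\max\{m_0,nh/(8\pi)\},\qquad|\Delta|\le w_0\sqrt m$$

has probability at least $3/4$. Condition on the marks and on the unmarked observations, which determine $\Delta$. On this event the two conditional laws are within $1/4$ in total variation, and the lemma follows. □

*Proof of Result 3.1.* For $0\le j<2N$, choose a complex polynomial $\Pi_j$ of degree less than $6N$ that vanishes to order $2N$ at $0$ and at $-1$, and satisfies $\Pi_j(e^{\mathrm iu})=u^j/j!+O(u^{2N})$. It exists by Hermite interpolation at $0$, $-1$ and $1$. Put $\chi_j(u):=\mathrm{Re}\,\Pi_j(e^{\mathrm iu})$. These functions depend only on $N$.

Choose $j\le N+d<2N$ with $|a_j(A_dQ)|=|A_dQ|_\kappa$, and put

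$$g_1:=\frac{\varepsilon_1\,G\chi_j}{\prod_\nu(\kappa+|\nu|)},\qquad g_2(u):=\varepsilon_1\min\{1,(nh^{2d+1})^{-1/2}\}\sin^d(u)\cos(Nu).$$

By (A.3), $G$ moves frequencies by at most $N$, while those of $\chi_j$ have modulus between $2N$ and $6N$. So $g_1$ is a real trigonometric polynomial of degree at most $7N$ with zero integral, and $\|g_1\|_\infty\le C\varepsilon_1$. Since $d<N$, the same is true of $g_2$.

As $\chi_j$ vanishes to order $2N$ at $\pm\pi$, the boundary terms mentioned after (A.3) are zero. Thus $g_1$ satisfies condition i) of Lemma A.2. Fix $\varepsilon_1$ so small that $g_2$ satisfies condition ii), and both functions are bounded by $\min(\varepsilon_0,\rho/2)$. By (A.4) and direct differentiation,

$$g_1^{(d)}(0)^2=\varepsilon_1^2b_d^2,\qquad g_2^{(d)}(0)^2\ge\varepsilon_1^2\min\{1,\kappa^{d+1/2}/n\}.$$

Let $r(f)$ be the mean squared error of any estimator $\hat t(\mathcal M)$, and let $g$ be $g_1$ or $g_2$. If $f\in\mathcal T$ and $\|f-1/(2\pi)\|_\infty\le\rho/2$, then $f+g\in\mathcal T$. Lemma A.2 and Le Cam's two-point inequality give

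$$r(f)+r(f+g)\ge g^{(d)}(0)^2/4 .$$

Such $f$ make up a fraction $2^{-14N}$ of the volume of $\mathcal T$. So the average of $r$ over $\mathcal T$ is at least $2^{-14N-3}g^{(d)}(0)^2$, for both choices of $g$. □

*Proof of Result 3.2.* Put $P(x):=\prod_\nu(x-h\nu)$. Let $T_0,\dots,T_p$ solve $P(-\mathrm iD)T=0$ with $T_r^{(j)}(0)=\delta_{rj}$ for $j\le p$. They span the same space as the functions $e^{\mathrm ih\nu x}$. The zeros of $P$ lie in $[-B,B]$, so Gronwall's inequality gives $|T_r^{(j)}(x)|\le Ce^{C|x|}$ for $j\le N$. System (2.1) is equivalent to

$$\sum_{j=0}^p\Gamma_{rj}\frac{h^{j+1}\beta_j}{j!}=\frac1n\sum_{i=1}^n(k_hT_r)(U_i/h),\qquad \Gamma_{rj}:=\int_{-\pi/h}^{\pi/h}k_hT_r\Big(\frac{\sin hx}h\Big)^jdx .$$

As $h\to0$, $\Gamma_{rj}-\int_{\mathbb R}k_0T_rx^j\,dx\to0$, uniformly in $P$.

The limiting matrix is nonsingular even when $P$ has repeated zeros. Indeed, suppose that $P(-\mathrm iD)T=0$ and that $k_0T$ is orthogonal to all polynomials of degree less than $N$. By parts, it is also orthogonal to $k_0^{-1}P(\mathrm iD)(k_0x^j)$, a polynomial of exact degree $N+j$, for every $j\ge0$. The Fourier transform of $k_0T$ is entire and has all derivatives zero at the origin, so $T=0$.

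By compactness in $P$, the inverse of $\Gamma$ exists and is bounded for $\kappa\ge\kappa_0$. The estimator is a fixed linear combination of $\beta_0,\dots,\beta_d$. Hence $\hat f_d(0)=n^{-1}\sum_iW(U_i)$, where $W(u)=h^{-d-1}(k_hT)(u/h)$ and $T$ is a combination of the $T_r$ with bounded coefficients. It follows that

$$\int W^2\le Ch^{-2d-1},\qquad\int|W(u)||u|^{2N+d}du\le Ch^{2N}. \tag{A.8}$$

By periodicity, $f$ and its derivatives up to order $2N+d$ are uniformly bounded on $\mathcal F$. The first inequality in (A.8) then gives the variance bound.

For the bias, put $\mathcal E(\psi):=\int W\psi-\psi^{(d)}(0)$, and define

$$\psi_j:=\sin^j\quad(0\le j<N),\qquad \psi_{N+j}:=(-\kappa)^{-N}G(\sin^j)\quad(0\le j<N+d).$$

System (2.1) reproduces sin-polynomials of degree $p$, so $\mathcal E(\psi_j)=0$ for $j<N$. The integral $\int W\psi_{N+j}$ consists of boundary terms of size $O(h^{-C}e^{C/h-2\kappa})=O(h^{2N})$. By (A.4) and assumption ii), $\psi_{N+j}^{(d)}(0)=O(b_d)$. So $\mathcal E(\psi_j)=O(b_d+h^{2N})$ for all $j$.

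By (A.3) and assumption ii), $\psi_j=\sin^j+O(h)$, together with any fixed number of derivatives. The matrix $(\psi_j^{(r)}(0))_{0\le r,j<2N+d}$ is thus close to a fixed invertible triangular matrix. After increasing $\kappa_0$, we can write

$$f(u)=\sum_{j<2N+d}c_j\psi_j(u)+O(|u|^{2N+d}),\qquad |c_j|\le C.$$

The remainder has zero $d$th derivative at the origin. Now (A.8) and (A.2) give $\mathcal E(f)=O(b_d+h^{2N})=O(b_d)$. □

*Proof of Result 3.3.* For $r\ge1$, the minimum over $\kappa$ of $h^{2r}+1/(nh^{2d+1})$ has order $n^{-2r/(2r+2d+1)}$, and this order is attained at $h\asymp n^{-1/(2r+2d+1)}$. By Results 3.1 and 3.2, it remains to compute bias indices.

Let $P$ be a fixed monic polynomial of degree $m$ that is even or odd. Then $a_j(P)=0$ for odd $m-j$. For even $m-j$, it is a polynomial in $\kappa$ of exact degree $(m-j)/2$, and $a_m(P)=1$. Hence $|P|_\kappa\asymp\kappa^{\lfloor m/2\rfloor}$ for $\kappa\ge1$. For $\Lambda_0$, taking $P=Q$ gives $b_0\asymp h^{r_0}$. For even $N$, taking $P=yQ$ gives $b_1\asymp h^N$.

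Every design has $b_d\ge ch^{2N}$, by (A.2). Conversely, $H_N\to\mathrm{He}_N$, whose zeros are real and simple. So for large $\kappa$ the zeros of $A_N$ are real, simple, symmetric and $O(\sqrt\kappa)$. With these orders, $|Q|_\kappa=1$ and $b_0\le h^{2N}$. For even $N$, the nonzero zeros of $A_{N+1}$ likewise give $A_1Q=A_{N+1}$ and $b_1\le h^{2N}$. □

The last proof needs a fact about Hermite zeros. The use of a prime between $N/2$ and $N$ follows Schur [10].

**Lemma A.3.** *For $N\ge4$, some ratio of two positive zeros of $\mathrm{He}_N$ has degree at least $3$ over $\mathbb Q$.*

*Proof.* For $N=4$ and $N=5$ the ratios are

$$\alpha_4:=\sqrt2+\sqrt3,\qquad\alpha_5:=(\sqrt2+\sqrt5)/\sqrt3,$$

both of degree $4$. Let $N\ge6$, and suppose that every ratio of positive zeros $x_j/x_i$ has degree at most $2$. The sum $\sum_jx_j^2$ is rational, so $x_i^2=\sum_jx_j^2\big/\sum_j(x_j/x_i)^2$ lies in a compositum of quadratic fields.

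Let $q$ be the largest prime not exceeding $N$. Then $q\ge5$, and $q>N/2$ by Bertrand's postulate. Extend the $q$-adic valuation to the algebraic numbers. An odd prime has ramification index at most $2$ in a compositum of quadratic fields. Hence each nonzero zero, being an algebraic integer, has valuation in $\{0,\frac14,\frac12,\dots\}$.

The coefficient of $x^j$ in $\mathrm{He}_N$, for $j=N-2r$, is $\pm N!/(j!\,r!\,2^r)$. It has valuation exactly $1$ when $j<q$. Thus $x^q$ divides $\mathrm{He}_N$ modulo $q$, and at least $q$ zeros have positive valuation. At least five of these are nonzero, because $\mathrm{He}_6(0)\ne0$ and $q\ge7$ for $N\ge7$. The product of all nonzero zeros then has valuation at least $5/4$. Up to sign, however, it is the lowest nonzero coefficient, whose valuation is $1$. □

*Proof of Result 3.4.* For i), the lower bound is in Result 3.3. For the upper bound, take $\Lambda=\{0\}$ if $p=0$, take $(\kappa,\Lambda)=(\ell^2,\{\pm\ell\})$ if $p=1$, and take $(\ell^2/3,\{0,\pm\ell\})$ if $p=2$. In each case $Q=A_N$, and $\kappa\asymp n^{2/(4N+1)}$ can be arranged.

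From now on $N\ge4$. We use three classical theorems.

- *Roth's theorem* [9]. If $\alpha$ is a real algebraic irrational and $\eta>0$, only finitely many fractions satisfy $|\alpha-q'/q|<q^{-2-\eta}$.
- *Schmidt's subspace theorem* [9]. Take $m$ linearly independent linear forms in $m$ variables with algebraic coefficients, and $\eta>0$. The nonzero $z\in\mathbb Z^m$ at which their product has modulus less than $|z|^{-\eta}$ lie in finitely many proper rational subspaces.
- *Hilbert's irreducibility theorem* [5, Chapter 9]. A polynomial irreducible over $\mathbb Q(R)$ remains irreducible over $\mathbb Q$, with the same degree, for infinitely many positive integer values of $R$.

*Lower bound.* By Result 3.1, it suffices to show that for $0<\varepsilon\le1/2$ all integer designs satisfy

$$b_0\ge c\,h^{2N-1+\varepsilon}. \tag{A.9}$$

If this fails, (A.2) gives a sequence of integer designs with $h\to0$ and $\kappa^Nb_0\le h^{-1+\varepsilon}$. A pair of orders $\pm\nu$ with $|\nu|\ge\kappa$ would contribute at least $\kappa/4$ to the product in (A.2). So eventually all $|\nu|<\kappa$, and $|Q|_\kappa\le2^Nh^{-1+\varepsilon}$. By parity and (A.1),

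$$\prod_\nu(x-h\nu)=\mathrm{He}_N+\tau\,\mathrm{He}_{N-2}+h^2S_N+O(h^3),\qquad\tau=O(h^{1+\varepsilon}),$$

where the error term refers to the coefficients.

At a zero $x$ of $\mathrm{He}_N$, the three-term recurrence and $\mathrm{He}_N'=N\,\mathrm{He}_{N-1}$ give $\mathrm{He}_{N-2}(x)/\mathrm{He}_N'(x)=x/\{N(N-1)\}$. The zero is simple, so some $\nu\in\Lambda$ satisfies

$$h\nu=x\Big(1-\frac{\tau}{N(N-1)}\Big)-h^2\frac{S_N(x)}{\mathrm{He}_N'(x)}+O(h^{2+2\varepsilon}).$$

Let $x,x'$ be the zeros given by Lemma A.3, let $\ell,\ell'$ be the corresponding orders, and put $\alpha:=x'/x$. The factor containing $\tau$ cancels in the ratio, and we get $\ell'/\ell=\alpha+\lambda_0h^2+O(h^{2+2\varepsilon})$ for a fixed algebraic number $\lambda_0$. Since $h^2\ell^2=x^2+O(h)$,

$$\ell(\ell'-\alpha\ell)=\lambda+O(\ell^{-2\varepsilon}),\qquad\lambda:=\lambda_0x^2 .$$

We apply the subspace theorem to a vector of monomials, a standard device (compare [1]). At $z=(\ell^2,\ell\ell',\ell'^2,1)$, the independent forms

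$$z_1,\qquad z_2-\alpha z_1-\lambda z_4,\qquad z_3-2\alpha z_2+\alpha^2z_1,\qquad z_4$$

have values $\ell^2$, $O(\ell^{-2\varepsilon})$, $O(\ell^{-2})$ and $1$. Their product is $O(|z|^{-\varepsilon})$. So along a subsequence

$$c_1\ell^2+c_2\ell\ell'+c_3\ell'^2+c_4=0,$$

with fixed rationals $c_1,\dots,c_4$, not all zero. Dividing by $\ell^2\to\infty$ gives $c_1+c_2\alpha+c_3\alpha^2=0$. As $\alpha$ has degree at least $3$, we get $c_1=c_2=c_3=0$, and then $c_4=0$. This contradiction proves (A.9).

*Upper bound.* Write $N=2m+\sigma$ with $\sigma\in\{0,1\}$. We use the orders $\pm\ell$, $\pm\ell'$ and $\pm jR\ell$ for $3\le j\le m$, together with $0$ if $\sigma=1$. Here $R$ is a large integer, fixed below. Put $s:=\ell'/\ell$, $t:=\kappa/\ell^2$ and $w:=1/R$. With $Z$ standard normal, define

$$P(x):=x^\sigma(x^2-1)(x^2-s^2)\prod_{j=3}^m\Big(1-\frac{w^2x^2}{j^2}\Big),\qquad\Phi(t,s,w):=E[P^{(\sigma)}(\sqrt t\,Z)].$$

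Then $Q(y)$ is a constant multiple of $\ell^NP(y/\ell)$, and $\Phi$ is a polynomial with rational coefficients. The moments of $Y/\ell$ differ from those of $\sqrt t\,Z$ by $O(\ell^{-2})$, and $\Phi_t=\frac12E[P^{(\sigma+2)}(\sqrt t\,Z)]$. So for fixed $R$ and bounded $s,t$,

$$a_\sigma(Q)=c_R\,\ell^{2m}\{\Phi+O(\ell^{-2})\},\qquad a_{\sigma+2}(Q)=c_R'\,\ell^{2m-2}\{\Phi_t+O(\ell^{-2})\}, \tag{A.10}$$

with nonzero constants $c_R,c_R'$. All other $a_j(Q)$ are $O(\ell^{2m-4})$.

At $w=0$,

$$\Phi=3t^2-(1+s^2)t+s^2\quad(\sigma=0),\qquad\Phi=15t^2-3(1+s^2)t+s^2\quad(\sigma=1).$$

For $s=\alpha_4$ and $s=\alpha_5$ respectively, these have the double roots $t=(3+\sqrt6)/3$ and $t=(5+\sqrt{10})/15$. At these points

$$\Phi=\Phi_t=0,\qquad\Phi_{tt}>0,\qquad\Phi_s<0. \tag{A.11}$$

The Jacobian of $(\Phi,\Phi_t)$ in $(t,s)$ is then nonsingular. Hence (A.11) persists for small $w$ along analytic functions $t(w)$ and $s(w)$, which are algebraic over $\mathbb Q(w)$. Since $s(0)$ is irrational, $s(w)\notin\mathbb Q(w)$. By Hilbert's theorem we can fix a large $R$ for which $s_*:=s(1/R)$ is irrational and $1<s_*<3R$. Put $t_*:=t(1/R)>0$. When $m=2$, nothing depends on $R$.

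Let $q_j'/q_j$ be a continued fraction convergent of $s_*$ lying above $s_*$, with $j$ large. Its error $\delta:=q_j'/q_j-s_*$ lies between $1/(2q_jq_{j+1})$ and $1/(q_jq_{j+1})$. For a large constant $C_0$, let $\ell$ be the least positive multiple of $q_j$ with $\delta\ell^2\ge C_0$, and put $\ell':=\ell q_j'/q_j$. Since $\delta q_j^2<1$,

$$s=s_*+\delta,\qquad C_0\le\delta\ell^2\le4C_0 .$$

By (A.11), the first bracket in (A.10) is negative at $t=t_*$ if $C_0$ is large enough. It is positive at $t=t_*+C_1/\ell$ if $C_1$ is then chosen large enough. By continuity, some intermediate $t$ gives $a_\sigma(Q)=0$. At that point $\Phi_t=O(1/\ell)$, so $|Q|_\kappa=O(\ell^{2m-3})$. As $\kappa\asymp\ell^2$ and $r_0=2N-2m$, this design has

$$b_0=O(h^{r_0+3}),\qquad\max_{\nu\in\Lambda}|\nu|=O(\sqrt\kappa).$$

Finally, $\ell\asymp(q_jq_{j+1})^{1/2}$, and every second convergent lies above $s_*$. Roth's theorem gives $\log q_{j+1}/\log q_j\to1$. So for every large $n$, one of these designs has $\ell=n^{1/(2r_0+7)+o(1)}$. By Result 3.2, its risk is at most $n^{o(1)}v_n(r_0+3)$. □
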